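\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ptr}{p_{\mathrm{tr}}}
\newcommand{\pte}{p_{\mathrm{te}}}
\newcommand{\hptr}{\widehat{p}_{\mathrm{tr}}}
\newcommand{\hpte}{\widehat{p}_{\mathrm{te}}}
\newcommand{\Etr}{\E_{\mathrm{tr}}}
\newcommand{\Ete}{\E_{\mathrm{te}}}
\DeclareMathOperator{\err}{err}

\title{Covariate Shift without Truncation: \\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
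In covariate-shifted mean estimation, we see an unknown bounded function on samples from a training distribution and must estimate its mean under a test distribution, from which we have only unlabeled samples. Adil and B\l{}asiok proved that this can be done efficiently, to accuracy $\varepsilon$ with $O(\varepsilon^{-8})$ samples, when the density ratio has a bounded second moment and its logarithm lies in a reproducing kernel Hilbert space. We give a self-contained proof of about one page, using a scalar inequality, a telescoping sum, and the inequalities of Markov and Cauchy--Schwarz. The proof also gives a stronger theorem: $O(\varepsilon^{-4})$ samples suffice, only $O(\varepsilon^{-2})$ of them need labels, and the estimated weights need no truncation. We also give short proofs of their results for exponential families, for distributions learnable in total variation, and for Gaussians, where the non-isotropic case needs a corrected hypothesis.
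\end{abstract}

\section{Introduction}

Under \emph{covariate shift}~\cite{Shi00}, training and test inputs have different distributions $\ptr$ and $\pte$ but are labeled by the same rule. Adil and B\l{}asiok~\cite{AB} study the following basic task in this setting, which they call \emph{covariate-shifted mean estimation}. There is an unknown function $f:U\to[-1,1]$. An algorithm may draw labeled samples $(x,f(x))$ with $x\sim\ptr$ and unlabeled samples from $\pte$, and it has to output a number within $\varepsilon$ of $\E_{x\sim\pte}f(x)$.

If the density ratio $r=\pte/\ptr$ is known and $\E_{x\sim\ptr}\,r(x)^2\le R$, it is enough to average $r(x)f(x)$ over $O(R/\varepsilon^2)$ training samples. The difficulty is that $r$ must be replaced by an estimate $w$, which may be far too large on a set of small probability. The usual remedy is to truncate $w$ and then bound the resulting bias and variance.

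We instead compare $w$ with $r$ only on the labeled points that the algorithm draws. If there are $m$ of these, they are likely to miss any set of probability much smaller than $1/m$, so the size of $w$ on that set does not matter. This leads to a weak notion of accuracy for $w$, and the standard analysis of stochastic gradient descent supplies it directly.

\subsection{Related Works}

\paragraph{The Proof of Adil and B\l{}asiok}
The most general theorem of~\cite{AB} assumes that $\ln r$ lies in a reproducing kernel Hilbert space (RKHS). Its proof, the only earlier one we know, has five stages. The representer theorem makes logistic loss minimization finite-dimensional. Rademacher complexity and the contraction principle bound the regret. The regret is expressed through KL divergences to two auxiliary distributions. Pinsker's inequality converts these to total variation distances. Finally, a separate theorem shows that a truncated ratio of such approximations gives usable weights. Our proof uses none of these stages.

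\paragraph{Estimating Density Ratios}
Learning $r$ by classifying training against test points is a classical method~\cite{Qin98,BBS09}. Menon and Ong~\cite{MO16} relate classification regret to Bregman divergences between ratios, and Zellinger, Kindermann and Pereverzyev~\cite{ZKP23} bound such divergences for kernel methods using self-concordance. Cortes, Mansour and Mohri~\cite{CMM10} study importance weighting under a second moment bound, and Ionides~\cite{Ion08} studies truncated weights. Several recent papers estimate unbounded ratios, with truncation and under other hypotheses. Xu, Yu and Huang~\cite{XYH25} assume smoothness and subexponential tails. Liu, Fan, Shi and Guo~\cite{LFSG26} assume a bounded kernel, more than two moments, and regularity of a relative density ratio. Wang and Goel~\cite{WG26} minimize a squared loss over a clipped class, which is in general a nonconvex problem.

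\paragraph{Ideas We Borrow}
Tracking the squared distance to the target parameter is the usual analysis of stochastic gradient descent~\cite{Zin03,NJLS09}; see~\cite{KSW04} for gradient descent with kernels. Bounding the progress of a step from below by a squared prediction error comes from the Isotron and GLM-tron algorithms~\cite{KS09,KKKS11}. Our comparison on the sample is in the spirit of Le Cam's principle that $m$ samples cannot detect a change of squared Hellinger distance much smaller than $1/m$ (see~\cite{vdV98}). What we add is the error measure of Definition~\ref{def:err} and the short inequalities that connect it to mean estimation and to learning.

\subsection{Our Results}

Our main result is a short proof of the RKHS theorem of~\cite[Section~6.2]{AB}, with a better bound.

\begin{theorem}[Informal Statement of Theorem~\ref{thm:main}]
Suppose that $\ln r$ has norm at most $M$ in an RKHS with kernel $K$, that $K(x,x)$ has mean at most $D$ under both distributions, and that $r$ has second moment at most $R$ under $\ptr$. Then an efficient algorithm solves covariate-shifted mean estimation with $O(R/\varepsilon^2)$ labeled and $O(DM^2R^2/\varepsilon^4)$ unlabeled samples.
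\end{theorem}

The bound in~\cite{AB} is $O(DM^2R^4/\varepsilon^8)$. Our entire proof consists of Lemmas~\ref{lem:transfer}, \ref{lem:scalar} and~\ref{lem:sgd}.

The remaining material treats the other three headline results of~\cite{AB} and is not needed for the main theorem. Exponential families are a special case (Corollary~\ref{cor:exp}). The Gaussian bounds $O(d^2/\varepsilon^2)$ and $O(d/\varepsilon^2)$ also follow from Lemma~\ref{lem:transfer} (Theorem~\ref{thm:gauss}). The total variation theorem follows from one pointwise inequality (Theorem~\ref{thm:tv}).

All comparisons are with the February 2025 arXiv version of~\cite{AB}. Appendix~\ref{app:compare} matches our statements to theirs. It records two misprints, one of them in the power of the kernel bound, and shows why the hypothesis of the non-isotropic Gaussian theorem has to be changed.

\section{Preliminaries}

\paragraph{Notation.}
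We identify distributions with their densities relative to a common measure on $U$, and all functions and kernels are measurable. We write $\Etr$ and $\Ete$ for expectation over $x\sim\ptr$ and $x\sim\pte$, and take $0<\varepsilon\le1$. Put
\[
r=\pte/\ptr,\qquad R_2(\pte\|\ptr)=\Etr\, r^2,
\]
with $R_2=\infty$ unless $\pte$ is absolutely continuous with respect to $\ptr$. When $R_2$ is finite, $\Ete\, g=\Etr[rg]$ for every $\pte$-integrable $g$. In particular $\Etr\, r=1$ and $R_2\ge1$.

An algorithm \emph{solves} the problem if its output is within $\varepsilon$ of $\Ete f$ with probability at least $0.9$. The median of $O(\log(1/\delta))$ independent runs then succeeds with probability at least $1-\delta$.

\subsection*{Reproducing Kernel Hilbert Spaces}
An RKHS is a Hilbert space $\cH$ of functions on $U$ that contains, for each $x\in U$, an element $\Phi_x$ with $\langle\theta,\Phi_x\rangle=\theta(x)$ for all $\theta\in\cH$. Its kernel is $K(x,y)=\langle\Phi_x,\Phi_y\rangle$. We need only this definition.

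\subsection*{Accuracy of Importance Weights}

\begin{definition}[Capped Error]\label{def:err}
For a weight function $w:U\to[0,\infty)$, let
\[
c_w(x)=\min\left\{1,\ \frac{|w(x)-r(x)|}{1+r(x)}\right\},
\qquad \err(w)=\Etr\, c_w^2 .
\]
\end{definition}

\section{Small Capped Error Suffices for Covariate Shift}\label{sec:transfer}

Every estimator in this paper is a weighted average over $m$ independent labeled training samples:
\begin{equation}\label{eq:Z}
Z_w=\frac1m\sum_{i=1}^m w(x_i)f(x_i).
\end{equation}
A bound on $\err(w)$ controls neither the bias nor the variance of $Z_w$. It does show that $Z_w$ is likely to be close to the ideal estimator $Z_r$.

\begin{lemma}\label{lem:transfer}
Suppose that $R_2(\pte\|\ptr)\le R$, and let $w$ be a random weight function independent of $x_1,\dots,x_m$. Then
\[
\Pr\big[\,|Z_w-\Ete f|>\varepsilon\,\big]\le m\,\E\err(w)+\frac{9R}{m\varepsilon^2}.
\]
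In particular, this is at most $0.1$ if $m=\lceil180R/\varepsilon^2\rceil$ and $\E\err(w)\le1/(20m)$.
\end{lemma}

\begin{proof}
Let $G$ be the event $\sum_i c_w(x_i)^2<1$. By Markov's inequality, $G$ fails with probability at most $m\,\E\err(w)$. On $G$ no $c_w(x_i)$ reaches the cap, so $|w(x_i)-r(x_i)|=(1+r(x_i))\,c_w(x_i)$ for every $i$. By Cauchy--Schwarz, on $G$,
\[
(Z_w-Z_r)^2\le\frac1{m^2}\Big(\sum_i(1+r(x_i))\,c_w(x_i)\Big)^2
\le\frac1{m^2}\sum_i(1+r(x_i))^2 .
\]
The right side has mean at most $(3+R)/m\le4R/m$. Also, $Z_r$ has mean $\Ete f$ and variance at most $R/m$. The triangle inequality in $L^2$ gives $\E[(Z_w-\Ete f)^2\mathbf 1_G]\le9R/m$, and Markov's inequality finishes the proof.
\end{proof}

\section{Learning the Weights by Kernel Logistic Regression}\label{sec:main}

In this section we prove the main theorem. The algorithm makes one pass of stochastic gradient descent over the unlabeled data and takes its weights from a random iterate.

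\begin{theorem}\label{thm:main}
Let $\cH$ be an RKHS with kernel $K$, and suppose that $\theta^*=\ln(\pte/\ptr)\in\cH$. Let $\kappa,M,R>0$ satisfy
\[
\sqrt{\Etr K(x,x)}+\sqrt{\Ete K(x,x)}\le\kappa,\qquad
\|\theta^*\|\le M,\qquad R_2(\pte\|\ptr)\le R .
\]
Then Algorithm~\ref{alg:main} solves covariate-shifted mean estimation for every $f:U\to[-1,1]$. It uses $m=O(R/\varepsilon^2)$ labeled samples, $n=O(\lceil\kappa^2M^2R^2/\varepsilon^4\rceil)$ unlabeled samples from each distribution, and $O(n^2+nm)$ kernel evaluations and elementary operations.
\end{theorem}

\begin{algorithm}[ht]
\caption{Covariate shift with untruncated logistic weights}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $K,\kappa,M,R,\varepsilon$
\STATE $m=\lceil180R/\varepsilon^2\rceil$, \ $n=\lceil(80\kappa Mm)^2\rceil$, \ $\eta=M/(\kappa\sqrt n)$, \ $\theta_1=0$
\FOR{$t=1,\dots,n$}
\STATE Draw $u_t\sim\ptr$ and $v_t\sim\pte$, and write $w_t(x)=e^{\theta_t(x)}$.
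\STATE $g_t=\dfrac{w_t(u_t)}{1+w_t(u_t)}\,\Phi_{u_t}-\dfrac{1}{1+w_t(v_t)}\,\Phi_{v_t}$
\STATE $\theta_{t+1}=\theta_t-\eta g_t$
\ENDFOR
\STATE Draw $\tau$ uniformly from $\{1,\dots,n\}$, and $m$ fresh samples $(x_i,f(x_i))$ with $x_i\sim\ptr$.
\STATE {\bfseries Return:} $\frac1m\sum_{i=1}^m w_\tau(x_i)f(x_i)$
\end{algorithmic}
\end{algorithm}

The vector $g_t$ is the gradient at $\theta_t$ of the logistic loss $\ln(1+e^{\theta(u_t)})+\ln(1+e^{-\theta(v_t)})$. The first lemma below compares the progress of one step with the capped error, and the second adds up the steps.

\begin{lemma}\label{lem:scalar}
For all real numbers $w,r>0$,
\[
\frac{w-r}{1+w}\,\ln\frac wr\ \ge\ \frac14\min\left\{1,\frac{|w-r|}{1+r}\right\}^2 .
\]
\end{lemma}

\begin{proof}
Let $\Delta=|w-r|$. The two factors on the left have the same sign, and $|\ln(w/r)|\ge\Delta/\max\{w,r\}$ by the mean value theorem. Both $1+w$ and $\max\{w,r\}$ are at most $1+r+\Delta\le2\max\{\Delta,1+r\}$. So the left side is at least $\Delta^2/(2\max\{\Delta,1+r\})^2$, which is the right side.
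\end{proof}

\begin{lemma}\label{lem:sgd}
Under the hypotheses of Theorem~\ref{thm:main}, $\E\err(w_\tau)\le4\kappa M/\sqrt n$.
\end{lemma}

\begin{proof}
Since $\|g_t\|\le\sqrt{K(u_t,u_t)}+\sqrt{K(v_t,v_t)}$, we have $\E\|g_t\|^2\le\kappa^2$, so all expectations below are finite. Using $\langle\Phi_x,\theta_t-\theta^*\rangle=\ln(w_t(x)/r(x))$ and then Lemma~\ref{lem:scalar},
\begin{align*}
\E\big[\langle g_t,\theta_t-\theta^*\rangle\,\big|\,\theta_t\big]
&=\Etr\left[\frac{w_t}{1+w_t}\ln\frac{w_t}{r}\right]-\Ete\left[\frac{1}{1+w_t}\ln\frac{w_t}{r}\right]\\
&=\Etr\left[\frac{w_t-r}{1+w_t}\ln\frac{w_t}{r}\right]\ \ge\ \frac14\err(w_t).
\end{align*}
Expanding the square in $\|\theta_t-\theta^*-\eta g_t\|^2$ now gives
\[
\E\|\theta_{t+1}-\theta^*\|^2\le\E\|\theta_t-\theta^*\|^2-\frac\eta2\,\E\err(w_t)+\eta^2\kappa^2 .
\]
Summing over $t$ yields $\frac{\eta n}{2}\,\E\err(w_\tau)\le M^2+n\eta^2\kappa^2=2M^2$, which is the claim.
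\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:sgd} and the choice of $n$, we have $\E\err(w_\tau)\le1/(20m)$, so Lemma~\ref{lem:transfer} applies. Each $\theta_t$ is stored as a linear combination of at most $2n$ vectors $\Phi_x$, so evaluating it at a point takes $O(n)$ kernel evaluations. The algorithm does this $2n+m$ times.
\end{proof}

\begin{remark}
Lemma~\ref{lem:transfer} also applies to the empirical loss minimizer used in~\cite{AB}, and to any other classifier of small regret. Let $L(w)=\Etr\ln(1+w)+\Ete\ln(1+1/w)$. Differentiating in $w$, and bounding denominators as in Lemma~\ref{lem:scalar}, gives
\[
L(w)-L(r)=\Etr\int_r^w\frac{s-r}{s(1+s)}\,ds\ \ge\ \frac18\err(w).
\]
Thus regret of order $\varepsilon^2/R$ suffices, where the route through total variation asks for $\varepsilon^4/R^2$. This accounts for the improved sample complexity.
\end{remark}

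\subsection*{Exponential Families}

A linear kernel gives the theorem of~\cite[Section~5]{AB}, where the bound is $O(B_1B_2^2B_3^4/\varepsilon^8)$.

\begin{corollary}\label{cor:exp}
Let $\ptr$ and $\pte$ belong to the exponential family $h(x)\exp(\langle a,T(x)\rangle-A(a))$, with parameters $a_{\mathrm{tr}}$ and $a_{\mathrm{te}}$. Let $B_1,B_2,B_3>0$ satisfy
\[
\Etr\|T\|^2+\Ete\|T\|^2\le B_1,\qquad \|a_{\mathrm{te}}-a_{\mathrm{tr}}\|\le B_2,\qquad R_2(\pte\|\ptr)\le B_3 .
\]
Then the problem can be solved efficiently with $O(B_1B_2^2B_3^2/\varepsilon^4+B_3/\varepsilon^2)$ samples.
\end{corollary}

\begin{proof}
Here $\ln r=\langle v,T\rangle+s$ with $v=a_{\mathrm{te}}-a_{\mathrm{tr}}$ and a constant $s$. Jensen's inequality gives $\Etr\ln r\le0\le\Ete\ln r$, so $-\langle v,\Ete T\rangle\le s\le-\langle v,\Etr T\rangle$ and $|s|\le B_2\sqrt{B_1}$. Apply Theorem~\ref{thm:main} with $\Phi_x=(T(x),\sqrt{B_1})$ and $\theta^*=(v,s/\sqrt{B_1})$, for which we may take $\kappa^2=6B_1$ and $M^2=2B_2^2$.
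\end{proof}

\section{Learning the Two Densities Separately}\label{sec:separate}

In this section the weights come from a ratio $\hpte/\hptr$ of estimated densities. We set this ratio to $0$ wherever $\hptr=0$.

\subsection{Gaussian Distributions}

\begin{theorem}\label{thm:gauss}
Let $\ptr$ and $\pte$ be nondegenerate Gaussians on $\bR^d$ with $R_2(\pte\|\ptr)\le R$. Then $\Ete f$ can be estimated efficiently to within $\varepsilon$, with probability at least $1-\delta$, from $O(Rd^2\varepsilon^{-2}\log(1/\delta))$ samples. If both covariances are the identity, $O(Rd\,\varepsilon^{-2}\log(1/\delta))$ samples suffice.
\end{theorem}

For identity covariances and means $\mu_{\mathrm{tr}},\mu_{\mathrm{te}}$, we have $R_2=\exp(\|\mu_{\mathrm{tr}}-\mu_{\mathrm{te}}\|^2)$. So the second statement contains the isotropic theorem of~\cite[Section~3]{AB}. In the first statement, the bound on $R_2$ replaces their conditions on the parameters (see Appendix~\ref{app:compare}).

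Let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ be the squared Hellinger distance. We use two lemmas, proved in Appendix~\ref{app:proofs}. The first holds for arbitrary densities, and the second is a standard calculation.

\begin{lemma}\label{lem:hellinger}
If $\pte$ is absolutely continuous with respect to $\ptr$, then
\[
\err(\hpte/\hptr)\le36\big(H^2(\ptr,\hptr)+H^2(\pte,\hpte)\big).
\]
\end{lemma}

\begin{lemma}\label{lem:fit}
Given $2k\ge2d$ independent samples $y_i$ from a nondegenerate Gaussian $p=\cN(\mu,\Sigma)$, put
\[
\widehat\mu=\frac1k\sum_{i\le k}y_i,\qquad
\widehat\Sigma=\frac1{2k}\sum_{i\le k}(y_{2i}-y_{2i-1})(y_{2i}-y_{2i-1})^{\top}.
\]
Then $\E H^2(p,\cN(\widehat\mu,\widehat\Sigma))\le17d^2/k$ and $\E H^2(p,\cN(\widehat\mu,\Sigma))\le d/(2k)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $m=\lceil180R/\varepsilon^2\rceil$. Fit both Gaussians as in Lemma~\ref{lem:fit} with $k=Cmd^2$, or fit only the means with $k=Cmd$ in the isotropic case. For a large enough absolute constant $C$, Lemma~\ref{lem:hellinger} gives $\E\err(\hpte/\hptr)\le1/(20m)$. Apply Lemma~\ref{lem:transfer} and take the median of $O(\log(1/\delta))$ independent runs.
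\end{proof}

\subsection{Distributions Learnable in Total Variation}

The theorem of~\cite[Section~4]{AB} assumes only a tail bound on $r$, and its estimator discards large weights. We prove it for the same estimator, with $O(B/\varepsilon^2)$ samples in place of $O(B^2/\varepsilon^2)$.

\begin{theorem}\label{thm:tv}
Let $B>0$. Suppose that the set $V=\{\pte>B\ptr/2\}$ has $\pte(V)\le\varepsilon$, that $\int|\pte-\hpte|\le\varepsilon$, and that $\int|\ptr-\hptr|\le\varepsilon/B$. Let $w=\hpte/\hptr$ on $S=\{\hpte\le B\hptr\}$ and $w=0$ elsewhere. If $m\ge40B/\varepsilon^2$, then $|Z_w-\Ete f|\le4\varepsilon$ with probability at least $0.9$.
\end{theorem}

\begin{proof}
Put $\gamma=B|\ptr-\hptr|+|\pte-\hpte|$. We claim that, at every point,
\[
|w\ptr-\pte|\le\gamma+\pte\mathbf 1_V .
\]
On $S$ this follows from $w\hptr=\hpte$ and $w\le B$. Outside $S$ the left side equals $\pte$, and $\gamma\ge B\ptr-\pte$, which is at least $\pte$ outside $V$. This proves the claim. Integrating it shows that $Z_w$ has bias at most $3\varepsilon$, and that $\Etr\, w^2\le B\,\Etr\, w\le B(1+3\varepsilon)\le4B$. Now apply Chebyshev's inequality.
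\end{proof}

\appendix

\section{Proofs from Section~\ref{sec:separate}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:hellinger}]
Let $w=\hpte/\hptr$. At a point where $\ptr>0$, put
\[
a=\sqrt{\hptr/\ptr},\qquad b=\sqrt{\hpte/\ptr},\qquad h=\sqrt{(a-1)^2+(b-\sqrt r)^2}.
\]
Then $\Etr\, h^2\le H^2(\ptr,\hptr)+H^2(\pte,\hpte)$, so it suffices to show $c_w\le6h$. This is clear if $h>1/2$. Otherwise $a\ge1/2$, and Cauchy--Schwarz gives
\[
|\sqrt w-\sqrt r|=\frac{|(b-\sqrt r)-\sqrt r\,(a-1)|}{a}\le2h\sqrt{1+r}\le\sqrt{1+r}.
\]
Hence $\sqrt w+\sqrt r\le3\sqrt{1+r}$, and so $|w-r|\le6h(1+r)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Invertible affine maps preserve $H^2$ and commute with the estimators, so assume $p=\cN(0,I)$. Let $\widehat p=\cN(\widehat\mu,\widehat\Sigma)$. The eigenvalues $\lambda_j$ of $\widehat\Sigma$ are almost surely positive because $k\ge d$. We claim that
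\begin{equation}\label{eq:gaussH}
H^2(p,\widehat p)\le\tfrac12\|\widehat\mu\|^2+8\|\widehat\Sigma-I\|_F^2 .
\end{equation}
If some $\lambda_j<1/2$, this follows from $H^2\le2$. Otherwise it follows from the standard relations
\[
H^2(p,\widehat p)\le D_{KL}(\widehat p\,\|\,p)=\tfrac12\|\widehat\mu\|^2+\tfrac12\sum_j(\lambda_j-1-\ln\lambda_j),
\]
since $\lambda-1-\ln\lambda\le(\lambda-1)^2$ for $\lambda\ge1/2$. Summing the variances of the entries gives $\E\|\widehat\mu\|^2=d/k$ and $\E\|\widehat\Sigma-I\|_F^2=(d^2+d)/k$, which proves the first bound. For the second, use~\eqref{eq:gaussH} with $I$ in place of $\widehat\Sigma$.
\end{proof}

\begin{remark}
Algorithms 1 and 2 of~\cite{AB} fit the Gaussians once and repeat only the labeled stage. Our argument covers this variant too. Let $\ell=d+\log(2/\delta)$. For $p=\cN(0,I)$ and $k\ge\ell$, with probability at least $1-\delta/4$ both $\|\widehat\mu\|^2$ and $\|\widehat\Sigma-I\|_{op}^2$ are $O(\ell/k)$~\cite[Theorems 3.1.1 and 4.6.1]{Ver18}. Take $k=Cmd\ell$, or $k=Cm\ell$ in the isotropic case. By~\eqref{eq:gaussH} and Lemma~\ref{lem:hellinger}, $\err(\hpte/\hptr)\le1/(20m)$ with probability at least $1-\delta/2$. Given such a fit, the labeled batches are independent and Lemma~\ref{lem:transfer} applies to each.
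\end{remark}

\section{Discussing the Earlier Guarantees}\label{app:compare}

\paragraph{The kernel bound}
The quantities $D,B_1,B_2$ in the formal RKHS theorem of~\cite{AB} are our $\kappa,M,R$, and the hypotheses are the same. The bound is printed there as $O(\kappa M^2R^4/\varepsilon^8)$. We read $\kappa$ as a misprint for $\kappa^2$. The square is what their regret lemma gives, and it agrees with their informal statement, in which $D$ bounds the kernel itself. The first power is impossible: replacing $K$ by $c^2K$ leaves the problem unchanged but replaces $(\kappa,M)$ by $(c\kappa,M/c)$, which makes $\kappa M^2$ arbitrarily small.

\paragraph{The labeled samples}
Order $\varepsilon^{-2}$ samples are needed even when $\ptr=\pte$, so the bounds of~\cite{AB} must be read with this floor. Apart from it, our term $R/\varepsilon^2$ adds nothing. If $\kappa M\ge\varepsilon/2$, that term is at most $4\kappa^2M^2R^2/\varepsilon^4$. If $\kappa M<\varepsilon/2$, then
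\[
\int|\pte-\ptr|\le\int(\pte+\ptr)\,|\theta^*|\le\kappa M<\varepsilon/2,
\]
and the unweighted mean of $O(\varepsilon^{-2})$ labels solves the problem. So $O(\kappa^2M^2R^2/\varepsilon^4+\varepsilon^{-2})$ samples suffice in all cases. The same applies to Corollary~\ref{cor:exp}.

\paragraph{Exponential families}
The statement in~\cite[Section~5]{AB} bounds $R_2(\ptr\|\pte)$, while its proof uses $R_2(\pte\|\ptr)$. We follow the proof. That statement also bounds $|A(a_{\mathrm{tr}})-A(a_{\mathrm{te}})|$, which Corollary~\ref{cor:exp} does not need.

\paragraph{General Gaussians}
The non-isotropic theorem of~\cite{AB} assumes constant bounds on the norms of the means, on $\|\Sigma_{\mathrm{tr}}^{-1}\|_{op}$, and on $\|\Sigma_{\mathrm{tr}}^{-1}-\Sigma_{\mathrm{te}}^{-1}\|_F$. These conditions do not suffice for any algorithm, as the lower bound argument of~\cite[Appendix~B]{AB} shows. They hold for $\ptr=\cN(0,1)$ and $\pte=\cN(0,\sigma^2)$ with any fixed $\sigma^2>2$. Choose $t$ so that $S=\{|x|>t\}$ has $\pte(S)=2\varepsilon$. As $\varepsilon\to0$, we have $t^2=(2\sigma^2+o(1))\ln(1/\varepsilon)$, and so $\ptr(S)=\varepsilon^{\sigma^2+o(1)}$. The test means of $\mathbf 1_S$ and $-\mathbf 1_S$ differ by $4\varepsilon$, yet the two functions produce the same data unless a labeled sample lands in $S$. Hence $\varepsilon^{-\sigma^2+o(1)}$ samples are necessary, which rules out $O(\varepsilon^{-2})$. In this family $R_2(\pte\|\ptr)$ is finite exactly when $\sigma^2<2$, and then Theorem~\ref{thm:gauss} gives the rate $O(\varepsilon^{-2})$.

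\end{document}
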